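# Properly learning mixtures of k binary product distributions: an exponent linear in k, optimal under randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman, O'Donnell and Servedio showed that, for constant $k$, any mixture of $k$ product distributions over $\{0,1\}^n$ can be learned to KL divergence $\epsilon$ in time $(n/\epsilon)^{O(k^3)}$. Their algorithm is *proper*: its hypothesis again has $k$ components. We obtain the same guarantee in time $k^{O(k^2)}(n/\epsilon)^{O(k)}$. We then show that the exponent is optimal up to a constant factor. Assuming the randomized Exponential Time Hypothesis, for every large constant $k$, proper learning to inverse-polynomial accuracy requires time $n^{\Omega(k)}$, even when the samples come exactly from a mixture of $k$ product distributions. A variant of our algorithm runs in time $(kn)^{O(k^2)}\epsilon^{-O(1)}$, where the exponent of $1/\epsilon$ does not depend on $k$. Both upper bounds extend to alphabets of size $b$ at the cost of a factor $2^{\mathrm{poly}(k)}b^{O(k^2)}$.

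## 1 Introduction

**1.1 Framework and motivation.** Let $\Sigma=\{0,\dots,b-1\}$. A *mixture of $k$ product distributions* over $\Sigma^n$ is a distribution $\mathbf Z=\sum_{i=1}^k\pi^i\mathbf X^i$, where the weights $\pi^i\ge0$ sum to 1 and each $\mathbf X^i$ has independent coordinates. We work in the model of Kearns et al. [11]. The learner receives independent samples from $\mathbf Z$ and must find a distribution $\mathbf Z'$ with
$$\mathrm{KL}(\mathbf Z\|\mathbf Z')=\sum_x\mathbf Z(x)\ln\frac{\mathbf Z(x)}{\mathbf Z'(x)}\le\epsilon .$$

The learner is *proper* if it outputs the weights and coordinate probabilities of a mixture of $k$ product distributions, written as rational numbers. A proper hypothesis explains the data by $k$ hidden classes, which is often the reason for fitting a mixture. This paper studies how much time it takes to find one.

**1.2 Related work.** Freund and Mansour [6] and Cryan, Goldberg and Goldberg [4] treated $k=b=2$. Feldman, O'Donnell and Servedio [5] gave a proper learner for all constant $k$ and $b$. On the Boolean cube it takes time $(n/\epsilon)^{O(k^3)}$, and for larger alphabets the exponent also grows with $b$. They asked whether the exponent can be lowered to $O(k^2)$, to $O(k)$, or to $O(\log k)$.

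Chen and Moitra [3] reached time $O_k((n/\epsilon)^{O(k^2)})$ on the Boolean cube, in total variation distance. Their hypothesis has $f(k)$ components for some function $f$, so it need not be proper. They also proved a statistical query lower bound of $n^{\Omega(\sqrt k)}$. To our knowledge these are the best published bounds for arbitrary mixtures, and $O(k^3)$ has remained the best published exponent for proper learning. Faster algorithms recover the parameters under rank or separation assumptions [10, 8, 7]. We make no such assumptions.

For $n=2$ and a large alphabet, exact proper fitting is nonnegative matrix factorization. Arora, Ge, Kannan and Moitra [1] and Moitra [14] solved that problem by reducing it to polynomial inequalities in few variables, and we borrow this strategy. Li and Schmidt [12] used polynomial inequalities to learn Gaussian mixtures properly. The paper [1] also rules out exponent $o(k)$ for nonnegative rank under the Exponential Time Hypothesis. That bound does not directly transfer to the Boolean cube, where a learner also sees correlations of higher order.

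**1.3 Our results.** Throughout, $n,k,b\ge2$ and $0<\epsilon,\delta\le1/2$. The constants hidden in the following statements are absolute.

**Theorem 1** *There is an algorithm that, given $k,\epsilon,\delta$ and samples from any mixture $\mathbf Z$ of $k$ product distributions over $\{0,1\}^n$, runs in time*
$$k^{O(k^2)}\cdot\min\{(n/\epsilon)^{O(k)},\ n^{O(k^2)}\epsilon^{-O(1)}\}\cdot\log(1/\delta)$$
*and, with probability at least $1-\delta$, returns a mixture $\mathbf Z'$ of $k$ product distributions with $\mathrm{KL}(\mathbf Z\|\mathbf Z')\le\epsilon$.*

For larger alphabets the exponents do not depend on the alphabet size.

**Theorem 2** *Over $\{0,\dots,b-1\}^n$, the guarantee of Theorem 1 can be achieved in time*
$$2^{\mathrm{poly}(k)}\,b^{O(k^2)}\cdot\min\{(n/\epsilon)^{O(k)},\ n^{O(k^2)}\epsilon^{-O(1)}\}\cdot\log(1/\delta).$$

The *randomized Exponential Time Hypothesis* (randomized ETH) asserts that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{c_0v})$.

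**Theorem 3** *Assume randomized ETH. There are $c>0$ and $k_0$ such that the following holds for every fixed $k\ge k_0$. No algorithm running in time $O(n^{ck})$ can, given samples from an arbitrary mixture $\mathbf Z$ of $k$ product distributions over $\{0,1\}^n$, return with probability at least $2/3$ a mixture $\mathbf Z'$ of $k$ product distributions with $\|\mathbf Z-\mathbf Z'\|_1\le n^{-30}$. This remains true if the running time is multiplied by any function of $k$.*

By Pinsker's inequality, Theorem 3 also applies to KL divergence $n^{-60}/2$. So under randomized ETH, the best exponent of $n/\epsilon$ for proper learning over the Boolean cube is $\Theta(k)$. This settles the question of [5] for the guarantee proved there: exponent $O(k)$ is achievable, and exponent $o(k)$ is conditionally impossible. Theorem 3 makes no claim about improper learners or about constant $\epsilon$.

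## 2 Overview of our approach

**2.1 The AAG algorithm.** We call our algorithm AAG, for ANCHORS AND GUARDS. It starts from an observation of [5]: given the pairwise correlations, $O(k^2)$ numbers determine all the parameters. Searching a grid for these numbers would cost $(n/\epsilon)^{\Omega(k^2)}$. We instead treat them as real unknowns and require the resulting mixture to match the observed marginals on $O(k)$ coordinates.

A system of $m$ such inequalities can be solved in time roughly $m^{O(k^2)}$. All the marginal conditions fit into a single sum of squares. The expensive constraints are the $nbk$ inequalities saying that probabilities are nonnegative. We impose these on only $O(k^2)$ coordinates, the *anchors* and the *guards*. We then prove that every component of noticeable weight is automatically almost nonnegative on all other coordinates.

**2.2 From marginals to PAC learning.** Two mixtures with close marginals on every $2k$ coordinates are close in $\ell_1$. Chen and Moitra [3] proved such a statement with a loss of the form $\epsilon^{O(k)}$. Our version loses only linearly in $\epsilon$ and allows slightly negative probabilities. It lets the algorithm certify its own output. Smoothing then converts the $\ell_1$ bound into a KL bound.

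**2.3 The lower bound.** The lower bound exploits the same nonnegativity constraints. We place the components on a curve with one real parameter $x$. A coordinate with mean proportional to $(x-\alpha)(x-\beta)$ forbids $x\in(\alpha,\beta)$, so many such coordinates confine each component to a prescribed list of positions. These coordinates are rarely 1, so they reveal few moments of $x$. Another $\lceil3k/2\rceil$ coordinates of mean $x$ force the learner to match that many moments. This is too few to determine $k$ atoms, but enough to encode a satisfiability problem.

**2.4 Outline.** Section 3 describes AAG, and Section 4 gives the reduction behind Theorem 3. Section 5 lists some remaining questions. Appendices A through D contain the algorithm and the proofs of Theorems 1 and 2. Appendix E proves the lemmas used in the reduction.

## 3 The AAG Algorithm

**3.1 Features, cells and spanners.** A *feature* is a pair $f=(j,a)\in[n]\times\Sigma$. Put
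$$p^i_f=\Pr[\mathbf X^i_j=a],\qquad \chi_f(x)=\mathbf 1[x_j=a]-1/b,\qquad \mu^i_f=p^i_f-1/b .$$
We write $p_f,\mu_f\in\mathbf R^k$ for the corresponding vectors indexed by $i$.

A *cell* of *order* $|T|$ is a partial assignment $x\in\Sigma^T$, where $T\subseteq[n]$. For a real function $D$ on $\Sigma^n$, let $D(x)$ be the sum of $D$ over all extensions of $x$. The algorithm draws one sample, whose empirical distribution we call $\hat{\mathbf Z}$.

A *spanner* of a finite nonempty family of vectors in $\mathbf R^k$ is a nonempty subfamily of at most $k$ members, such that every member of the family is a combination of them with coefficients in $[-1,1]$. Spanners always exist: take a basis of the span with maximum volume and apply Cramer's rule. (If all vectors are zero, take any one.) These are the barycentric spanners of [2], which were also used in [3].

**3.2 Anchors and guards.** A *guess* consists of the following data:

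- a nonempty set $S$ of at most $k$ features, whose coordinates form the set $H$ of *anchors*;
- for each $j\in H$, a nonempty set $B_j\subseteq\Sigma$ of at most $k$ letters.

The guess is *correct* if $S$ indexes a spanner of all the $\mu_f$, and each $B_j$ indexes a spanner of $(p_{j,a})_{a\in\Sigma}$.

A feature $f=(j,a)$ is a *core feature* if $j\notin H$ or $a\in B_j$. For each core feature we define a vector $\hat\sigma_f\in\mathbf R^S$. If $s\in S$ belongs to a coordinate other than $j$, then $\hat\sigma_f(s)$ is the empirical mean of $\chi_f\chi_s$. Otherwise $\hat\sigma_f(s)$ is an unknown, called a *missing entry*. Each $s\in S$ gives rise to at most $k$ missing entries, so there are at most $k^2$ in all. For $j\notin H$ nothing is missing, and $\sum_a\hat\sigma_{j,a}=0$ exactly.

The set $G\subseteq[n]\setminus H$ of *guards* depends on the mode in which the algorithm runs.

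- In *full mode*, $G=[n]\setminus H$.
- In *sparse mode*, we compute sets of features $F_1,\dots,F_{2k}$ in turn. The set $F_u$ indexes a spanner of those $\hat\sigma_{j,a}$ for which $j$ is neither in $H$ nor a coordinate of a feature in $F_1\cup\dots\cup F_{u-1}$. It is empty if no such $j$ remains. Then $G$ is the set of coordinates of features in $\bigcup_uF_u$, so $|G|\le2k^2$.

**3.3 The polynomial system.** The *outer unknowns* are the missing entries, weights $w^1,\dots,w^k$, and vectors $\ell^1,\dots,\ell^k\in\mathbf R^S$. There are at most $2k^2+k$ of them. The *inner unknowns* are vectors $c_{j,a}\in\mathbf R^{B_j}$ for $j\in H$ and $a\in\Sigma$. When $b\le k$, we always take $B_j=\Sigma$ and fix $c_{j,a}$ to be the $a$th unit vector. In particular the Boolean case has no inner unknowns.

For a core feature $f$, put $q^i_f=1/b+\ell^i\cdot\hat\sigma_f$. The proposed probabilities are
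$$r^i_{j,a}=q^i_{j,a}\quad(j\notin H),\qquad r^i_{j,a}=\sum_{a'\in B_j}c_{j,a}(a')\,q^i_{j,a'}\quad(j\in H).$$
For $j\notin H$ they satisfy $\sum_a r^i_{j,a}=1$.

An *$H$-cell* is a cell $x\in\Sigma^T$ with $H\subseteq T$ and $|T\setminus H|\le2k$. It is a *core cell* if $x_j\in B_j$ for all $j\in H$, and then we put $Q(x)=\sum_iw^i\prod_{j\in T}q^i_{j,x_j}$. Let $x^{j\to a'}$ denote $x$ with its $j$th entry changed to $a'$.

The system $\mathcal S(\gamma)$, with tolerance $\gamma$, has the following constraints. The parameter $\theta$ is fixed in Appendix A.

- **(S1)** $w^i\in[0,1]$ and $\|\ell^i\|_\infty\le\theta^{-2}$. The missing entries and the entries of each $c_{j,a}$ lie in $[-1,1]$.
- **(S2)** $-\gamma\le r^i_{j,a}\le1+\gamma$ for all $i$, all $a$, and all $j\in H\cup G$.
- **(S3)** $\sum_x(Q(x)-\hat{\mathbf Z}(x))^2\le\gamma^2$, where the sum is over core cells.
- **(S4)** For each $j\in H$ and $a\in\Sigma$, summing over $H$-cells with $x_j=a$,
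$$\sum_x\Big(\hat{\mathbf Z}(x)-\sum_{a'\in B_j}c_{j,a}(a')\hat{\mathbf Z}(x^{j\to a'})\Big)^2\le\gamma^2 .$$

For every guess, AAG solves this system, deletes the components that have a noticeably negative entry, and tests what remains against the data. Appendix A lists the steps, and Appendix C proves the following guarantee.

**Theorem 4** *Let $\mathbf Z$ be any mixture of $k$ product distributions over $\Sigma^n$, and let $0<\tau\le1/2$. In either mode, with probability at least $1-\delta$, AAG returns a mixture $\mathbf Z'$ of $k$ product distributions such that $\|\mathbf Z-\mathbf Z'\|_1\le\tau$ and $\mathbf Z'(x)\ge(\tau/(20nb^2))^n$ for all $x\in\Sigma^n$.*

## 4 Hardness of Proper Learning

The notation of this section and Appendix E is independent of that used for the algorithm. Fix $k\ge60$ and put
$$r=\lfloor k/2\rfloor-1,\qquad s=2k-1-r=\lceil3k/2\rceil .$$

Let $\varphi$ be a CNF formula on $v$ variables, with at most three literals per clause and at most three occurrences of each variable. Randomized ETH holds for such formulas, with a smaller $c_0$. This follows from the sparsification lemma [9] and the usual replacement of a variable by a cycle of equivalent copies. We assume that $v$ is large in terms of $k$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may now depend on $k$, but not on $\varphi$.

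**4.1 From formulas to lists.** We first spread $\varphi$ over an array, much as in Marx's embeddings into line graphs of cliques [13].

Split the variables into $r$ groups of nearly equal size. The *type* of a clause is the multiset of groups of its variables. Distribute the clauses of each type as evenly as possible among $r$ clause groups. There are $O(1)$ types, so variables of group $p$ have at most $3v/r^2+O(1)$ occurrences in clauses of group $q$.

Let entry $(p,q)$ of an $r\times r$ array encode one bit for each such occurrence. The entries lie in $\{0,\dots,R-1\}$, where we take $R=2^{3v/r^2+\Theta(1)}$. A row is *valid* if its entries are in this range and all occurrences of each of its variables get the same bit. A column is *valid* if its entries are in this range and satisfy all its clauses. Then $\varphi$ is satisfiable exactly when some array has all rows and columns valid.

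Next we encode each row and each column by one number. For $p\in[r]$ and $q\in[k-r]$, set
$$M=k!\,R,\qquad N=(2kM)^r,\qquad m_{pq}=1+(p+q)M,\qquad \lambda_q(u)=\sum_{p=1}^r\frac{u_p}{m_{pq}} .$$
Thus $N=2^{3v/r+O(1)}$. As in Gödel's $\beta$-function, the moduli in any one row or column are pairwise coprime. Indeed, a common prime factor would divide $dM$ for some $1\le d\le k$, and hence would divide $M$, which is impossible.

Let $D_q=\prod_pm_{pq}\le N$. By the Chinese remainder theorem, each integer multiple of $1/D_q$ is congruent modulo 1 to $\sum_pd_p/m_{pq}$ for unique *digits* $d_p\in\{0,\dots,m_{pq}-1\}$. For an integer vector $u$, the digits of $\lambda_q(u)$ are the residues $u_p\bmod m_{pq}$. Define two families of lists.

- $U_p$ consists of the integers $0\le u<N$ for which $(u\bmod m_{pq})_{q\le r}$ is a valid $p$th row.
- $V_q$ consists of the multiples of $1/D_q$ in $[0,rN/M]$ whose digits form a valid $q$th column. For $q>r$ there is no condition on the digits.

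Call $u\in U_1\times\dots\times U_r$ a *solution* if $\lambda_q(u)\in V_q$ for every $q\in[k-r]$. The residues of a solution form a valid array. Conversely, the Chinese remainder theorem turns the rows of a valid array into a solution. So a solution exists if and only if $\varphi$ is satisfiable.

**4.2 From lists to moments.** Define $k$ *base points*
$$z_p=\frac12-\frac p{4k}\quad(p\in[r]),\qquad z_{r+q}=\frac12+\frac{q+1/M}{4k}\quad(q\in[k-r]).$$
As $v\to\infty$ they converge to $k$ distinct points of $(0,1)$. Consider the moment map $\mathcal M:\mathbf R^{2k}\to\mathbf R^{2k}$ given by
$$\mathcal M_h(w,x)=\sum_{i=1}^kw_ix_i^h\qquad(0\le h\le2k-1).$$
Let $P=((1/k,\dots,1/k),z)$, and call $\mu_h=\mathcal M_h(P)$ the *base moments*. The base points are chosen so that the forms $\lambda_q$ describe the motions that preserve $\mu_0,\dots,\mu_s$ to first order.

**Lemma 5** *The derivative of $\mathcal M$ is invertible at $P$ and at the limit of $P$. The common kernel of the derivatives of $\mathcal M_0,\dots,\mathcal M_s$ at $P$ is the image of a linear map $\Delta:\mathbf R^r\to\mathbf R^{2k}$ of norm $O(1)$. Writing $\Delta(u)=(\dot w,\dot x)$, we have*
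$$\dot x_p=\kappa_pu_p,\qquad \dot x_{r+q}=\kappa_{r+q}M\lambda_q(u),$$
*for explicit rationals $\kappa_i$ with $|\kappa_i|=\Theta(1)$.*

The *centers* belonging to $z_p$ are the points $z_p+N^{-5}\kappa_pu$ with $u\in U_p$. Those belonging to $z_{r+q}$ are the points $z_{r+q}+N^{-5}\kappa_{r+q}M\lambda$ with $\lambda\in V_q$. Each center is within $O(N^{-4})$ of its base point, and distinct centers are $\Omega(N^{-6})$ apart. There are $O(N+N^2/M)=o(N^2)$ centers.

Let $\mathcal A\subset(0,1)$ be the set of points at distance at most $N^{-7}$ from a center. A *gap* is a connected component of $(-1,2)\setminus\mathcal A$.

**4.3 From moments to mixtures.** Let $n=N^2$ and $\eta=N^{-4}$. For $x\in\mathcal A$, let $\mathbf P_x$ be the product distribution over $\{0,1\}^n$ with

- $s$ *main* coordinates of mean $x$;
- $4k+2$ *linear* coordinates of mean $\eta x$;
- for each gap $(\alpha,\beta)$, $k+1$ coordinates of mean $\eta(x-\alpha)(x-\beta)\in[0,4\eta]$;
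- all remaining coordinates equal to 0.

For a probability measure $\nu$ on $\mathcal A$, put $\mathbf Z_\nu=\int\mathbf P_x\,d\nu(x)$. Call $\nu$ *admissible* if it has $k$ atoms and its moments of orders $0,\dots,s$ are the base moments. In that case $\mathbf Z_\nu$ is a mixture of $k$ product distributions.

Let $t$ be an integer with $1\le t\le r/2$. The next three lemmas say that a satisfiable formula yields an admissible target, that the target can be simulated without knowing its atoms, and that any proper hypothesis reveals a solution.

**Lemma 6** *If $\varphi$ is satisfiable, there is an admissible $\nu$ whose moments of orders $s+1,\dots,s+2t$ are integer multiples of $N^{-8}$.*

**Lemma 7** *Given only the moments of orders $0,\dots,s+2t$ of a measure $\nu$ as in Lemma 6, one can sample from a distribution within $\ell_1$ distance $N^{-t}$ of $\mathbf Z_\nu$ in time $N^{C_0t}$. Here $C_0$ is an absolute constant.*

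**Lemma 8** *Let $\nu$ be admissible, and let $\mathbf Z'$ be any mixture of $k$ product distributions with $\|\mathbf Z'-\mathbf Z_\nu\|_1\le N^{-60}$. In each component of $\mathbf Z'$, round the mean of the first main coordinate to the nearest center. This gives one center for each base point, and the centers belonging to $z_1,\dots,z_r$ are those of a solution $u$.*

**Proof of Theorem 3:** Suppose that a learner as in the theorem exists for this $k$ and some $c\le1/10$. Let $T=O(N^{2ck})$ be its time bound, and put $t=\lceil2ck\rceil+1\le r/2$.

Try all $(N^8+1)^{2t}$ choices of multiples of $N^{-8}$ in $[0,1]$ for the moments of orders $s+1,\dots,s+2t$. For each choice, run the learner for at most $T$ steps, using the sampler of Lemma 7. Round its output as in Lemma 8, and accept if this gives a solution.

An unsatisfiable formula is never accepted. If $\varphi$ is satisfiable, one choice gives the moments of the measure $\nu$ from Lemma 6. For that choice, the joint law of the simulated samples is within $TN^{-t}=O(1/N)$ of the law of true samples from $\mathbf Z_\nu$. Since $n^{-30}=N^{-60}$, Lemma 8 shows that we accept with probability at least $2/3-O(1/N)$.

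The total time is at most $N^{Ct}=2^{3Ctv/r+O(1)}$ for an absolute constant $C$. We have $t/r\le6c+6/k$. For small enough $c$ and all large enough $k$, this gives $3Ct/r<c_0$, contradicting randomized ETH. ∎

## 5 Conclusions and Future Work

For constant $k$, mixtures of $k$ binary product distributions can be learned properly in time $(n/\epsilon)^{O(k)}$. Under randomized ETH the exponent cannot be $o(k)$.

We do not know whether the two bounds of Theorem 1 can be combined into $f(k)\,n^{O(k)}\epsilon^{-O(1)}$. Our reduction also uses the fact that the hypothesis has no spare components. It would be interesting to know whether the lower bound survives when $1.01k$ components are allowed.

## A Algorithm AAG

A *signed product* is a function $x\mapsto\prod_jy_j(x_j)$, where each factor $y_j\in\mathbf R^\Sigma$ has entries summing to 1. It is *tame* if $\|y_j\|_1\le1+1/n$ for every $j$.

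The inputs are $k,\tau,\delta$ and the mode.

1. Set $L=(10knb)^{3k}$, $\zeta=\tau/(20nb)$ and $\beta=\tau/L^2$. Set $\xi=\beta/L^4$ in full mode and $\xi=\beta\zeta^{2k}/L^4$ in sparse mode. Set $\theta=\xi^2/L^6$.

2. Draw $O(\theta^{-4}\log(L/\delta))$ samples. Run Steps 3–6 for each guess, until one guess passes.

3. Compute $G$. If $\mathcal S(\xi)$ has no real solution, abandon the guess. Otherwise find a rational solution of $\mathcal S(2\xi)$, as described in Appendix D.

4. For each $i$ and each $j\in H$, replace the negative entries of $r^i_j=(r^i_{j,a})_a$ by 0. Divide this vector by its sum, and multiply the weight of component $i$ by that sum. (If the sum is 0, use the uniform vector.) Write the result as $Y=\sum_i\omega^iY^i$, where $\omega^i\ge0$ and the $Y^i$ are signed products.

5. Delete every component that has a factor with an entry below $-\zeta$. Call the remaining sum $Y'$.

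6. The guess *passes* if $|Y'(x)-\hat{\mathbf Z}(x)|\le2\beta$ for all cells of order at most $2k$.

7. For a passing guess, replace each factor by its normalized positive part, and normalize the weights. Then replace each factor $y$ by $(1-\zeta)y+\zeta/b$. Output this mixture, padded with components of weight 0.

## B Tools for the analysis

The first lemma makes the parameters approximately linear in the correlations. It adapts the singular value argument of [5]. Because the anchors come from a spanner, no gap between singular values is needed.

**Lemma 9** *Let $S$ index a spanner of the $\mu_f$, and put $\sigma_f(s)=\sum_i\pi^i\mu^i_f\mu^i_s$ for $s\in S$. For each $i$ with $\pi^i>0$ there is $\ell^i_*\in\mathbf R^S$ with $\|\ell^i_*\|_2\le1/(\theta\sqrt{\pi^i})$ such that, for every feature $f$ and every $\sigma'$ with $\|\sigma'-\sigma_f\|_\infty\le\theta^2$,*
$$|\ell^i_*\cdot\sigma'-\mu^i_f|\le2\theta\sqrt{k/\pi^i}.$$

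**Proof:** Let $A$ be the $k\times|S|$ matrix with entries $\sqrt{\pi^i}\mu^i_s$. For each $f$ there is a vector $c$ with $\|c\|_2\le\sqrt k$ and $Ac=(\sqrt{\pi^i}\mu^i_f)_i$. Then $\sigma_f=A^\top Ac$.

Take a singular value decomposition $A=\sum_hd_hu_hv_h^\top$, and let $W=\sum_{d_h\ge\theta}d_h^{-1}u_hv_h^\top$. Then $\|W\|\le1/\theta$ and $\|WA^\top A-A\|\le\theta$. Hence
$$\|W\sigma'-Ac\|_2\le\theta^{-1}\cdot\theta^2\sqrt k+\theta\sqrt k=2\theta\sqrt k .$$
Let $\ell^i_*$ be the $i$th row of $W$ divided by $\sqrt{\pi^i}$. ∎

The second lemma passes from marginals to the whole distribution.

**Lemma 10** *Let $D$ be a real linear combination of $K$ tame signed products on a subset of the $n$ coordinates. If $|D(x)|\le\gamma$ for all cells of order less than $K$, then $\|D\|_1\le(10nb)^K\gamma$.*

**Proof:** We use induction on $K$, the case $K=0$ being trivial. Let $Y_0=\bigotimes_jy_j$ be one of the $K$ products. Let $\Lambda_j$ be the operator that sums out coordinate $j$ and replaces it by the factor $y_j$. Its norm on $\ell_1$ is at most $1+1/n$. Telescoping gives
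$$D=D(\emptyset)\,Y_0+\sum_j\Big(\prod_{l<j}\Lambda_l\Big)(D-\Lambda_jD).$$

Since $\Lambda_jY_0=Y_0$, the slice of $D-\Lambda_jD$ at $x_j=a$ is a combination of $K-1$ tame signed products on the other coordinates. On a cell $x$ of order less than $K-1$, its value is $D(x,a)-y_j(a)D(x)$. This has magnitude at most $3\gamma$. By induction and the bound $(1+1/n)^n\le e$,
$$\|D\|_1\le e\gamma+e\cdot nb\cdot(10nb)^{K-1}\cdot3\gamma\le(10nb)^K\gamma .\qquad∎$$

We also use two standard algorithms for real polynomial inequalities.

**Theorem 11** (Renegar [15]) *Consider a Boolean formula whose atoms are sign conditions on $m\ge2$ integer polynomials of degree at most $d$, where $d\ge2$. The following time bounds hold up to a fixed polynomial in the bit length of the formula.*

1. *If there are $u$ variables, satisfiability over the reals can be decided in time $(md)^{O(u)}$.*
2. *If $u$ variables are existentially quantified and $u'\ge1$ are free, an equivalent quantifier-free formula can be computed in time $(md)^{O(uu')}$. It involves $(md)^{O(uu')}$ polynomials of degree $(md)^{O(u)}$.*

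## C Proof of Theorem 4

There are at most $L$ cells of order at most $3k$. By Hoeffding's inequality, with probability at least $1-\delta$, all their empirical probabilities and all empirical means of products $\chi_f\chi_{f'}$ are accurate to within $\theta^2$. Assume this from now on. We show that a correct guess passes, and then that every passing guess gives a good output.

**C.1 A correct guess gives a feasible system.** If $f$ and $s$ belong to different coordinates, then $\mathbf E[\chi_f\chi_s]=\sigma_f(s)$. Give each missing entry its true value $\sigma_f(s)\in[-1,1]$. Then $\|\hat\sigma_f-\sigma_f\|_\infty\le\theta^2$ for every core feature.

Call component $i$ *heavy* if $\pi^i\ge\theta$. For heavy $i$, set $w^i=\pi^i$ and $\ell^i=\ell^i_*$. For other $i$, set $w^i=0$ and copy $\ell^i$ from a heavy component. Let $c_{j,a}$ be the coefficients expressing $p_{j,a}$ in the spanner indexed by $B_j$. Then (S1) holds.

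By Lemma 9, for heavy $i$ and core features $f$,
$$|q^i_f-p^i_f|\le2\sqrt{k\theta}\le\xi/L^2 .$$
So for heavy $i$ every $r^i_f$ is within $k\xi/L^2$ of $p^i_f$, and (S2) follows for all $i$.

On a core cell, $|Q(x)-\hat{\mathbf Z}(x)|\le6k\xi/L^2+k\theta+\theta^2\le\xi/L$. This gives (S3). Each difference in (S4) would vanish with $\mathbf Z$ in place of $\hat{\mathbf Z}$, so it has magnitude at most $(k+1)\theta^2\le\xi/L$. Thus $\mathcal S(\xi)$ is feasible.

**C.2 Every solution fits the marginals.** Consider any solution of $\mathcal S(2\xi)$. We have $|r^i_{j,a}|\le3k$ for all $i,j,a$. For $j\in H\cup G$ this follows from (S2). For any other $j$, the number $q^i_{j,a}-1/b$ is a combination, with coefficients in $[-1,1]$, of the at most $k$ numbers $q^i_g-1/b$ with $g\in F_1$. Each of those has magnitude at most 2.

For an $H$-cell $x\in\Sigma^T$, expand
$$\sum_iw^i\prod_{j\in T}r^i_{j,x_j}=\sum_{y\in\prod_{j\in H}B_j}\Big(\prod_{j\in H}c_{j,x_j}(y_j)\Big)\,Q(y,x_{T\setminus H}).$$
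By (S3), replacing $Q$ by $\hat{\mathbf Z}$ changes the right side by at most $2k^k\xi$. Now apply (S4) to one coordinate of $H$ at a time. This turns the right side into $\hat{\mathbf Z}(x)$, with a further error of at most $2\xi(k^{k-1}+\dots+1)\le2k^k\xi$.

Removing the negative entries in Step 4 changes the left side by at most $2k^2(3k)^{3k}\xi$, and the rescaling does not change it. Therefore $|Y(x)-\mathbf Z(x)|\le L\xi$ on $H$-cells. A cell of order at most $2k$ is a disjoint union of at most $b^k$ $H$-cells, so
$$|Y(x)-\mathbf Z(x)|\le L^2\xi\qquad\text{for all cells of order at most }2k. \tag{1}$$

**C.3 A correct guess passes.** In full mode nothing is deleted, because $2\xi\le\zeta$. The guess then passes by (1).

In sparse mode, suppose that component $i_0$ is deleted. Then $q^{i_0}_f<-\zeta$ for some feature $f$ whose coordinate lies outside $H\cup G$. We bound $\omega^{i_0}$ by testing against a squared polynomial that vanishes at the true values $p^1_f,\dots,p^k_f$. This is a classical device in the method of moments; see, for example, [16]. The guards supply the $2k$ conditionally independent copies of $f$ that the test needs.

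For each $u\in[2k]$, write $\hat\sigma_f=\sum_{g\in F_u}\alpha_{u,g}\hat\sigma_g$ with $|\alpha_{u,g}|\le1$. Define
$$U_u=\frac1b+\sum_{g\in F_u}\alpha_{u,g}\chi_g,\qquad \Psi=\prod_{h=1}^k(U_{2h-1}-p^h_f)(U_{2h}-p^h_f).$$
The $U_u$ depend on disjoint sets of coordinates. The function $\Psi$ is a combination of indicators of cells of order at most $2k$. The absolute values of its coefficients sum to at most $(2k+1)^{2k}\le L$. By (1), the integrals of $\Psi$ against $Y$ and $\mathbf Z$ differ by at most $L^3\xi$.

Against $Y^i$, each $U_u$ has integral exactly $1/b+\ell^i\cdot\hat\sigma_f=q^i_f$. Hence
$$\sum_xY(x)\Psi(x)=\sum_i\omega^i\prod_{h=1}^k(q^i_f-p^h_f)^2\ge\omega^{i_0}\zeta^{2k}.$$

Now take a true component $\mathbf X^i$ with $\pi^i>0$. Applying Lemma 9 to $f$ and to each $g\in F_{2i}$ gives
$$\big|\mathbf E_{\mathbf X^i}[U_{2i}]-p^i_f\big|=\Big|\sum_{g\in F_{2i}}\alpha_{2i,g}\mu^i_g-\mu^i_f\Big|\le2(k+1)\theta\sqrt{k/\pi^i}.$$
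The factors of $\Psi$ are independent under $\mathbf X^i$, and each is bounded by $2k+1$. Summing with weights $\pi^i$ gives $|\mathbf E_{\mathbf Z}\Psi|\le L\theta\le\xi$.

It follows that $\omega^{i_0}\le2L^3\xi/\zeta^{2k}$. At most $k$ components are deleted. So on cells of order at most $2k$,
$$|Y'(x)-\mathbf Z(x)|\le L^2\xi+2k(3k)^{2k}L^3\xi/\zeta^{2k}\le L^4\xi/\zeta^{2k}=\beta .$$
Since $\theta^2\le\beta$, the guess passes.

**C.4 Any passing guess gives a good output.** If a guess passes, then $|Y'(x)-\mathbf Z(x)|\le3\beta$ on cells of order at most $2k$. In particular the total weight of $Y'$ is within $3\beta$ of 1.

Each surviving factor has negative mass at most $b\zeta$, so its $\ell_1$ norm is at most $1+2b\zeta\le1+1/n$. Lemma 10 with $K=2k$ gives $\|Y'-\mathbf Z\|_1\le3L\beta\le\tau/10$.

Taking the normalized positive part moves a factor by at most $2b\zeta$ in $\ell_1$. It therefore moves a product by at most $2enb\zeta\le0.3\tau$. Normalizing the weights costs at most $3\beta$, and smoothing costs at most $2n\zeta\le\tau/10$. These errors sum to less than $\tau$. Finally, every factor of the output has all entries at least $\zeta/b=\tau/(20nb^2)$. ∎

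## D Proofs of Theorems 1 and 2

**Accuracy.** We may assume that $1/\epsilon$ is an integer. Put $y=10nb/\epsilon$ and run AAG with $\tau=y^{-2}$. For $1\ge p>q>0$,
$$p\ln(p/q)=(p-q)\ln(p/q)+q\ln(p/q)\le(p-q)\big(\ln(1/q)+1\big).$$
Terms with $p\le q$ contribute nothing positive to the KL divergence. So Theorem 4 gives
$$\mathrm{KL}(\mathbf Z\|\mathbf Z')\le\tau\big(1+n\ln(20nb^2/\tau)\big)\le y^{-2}(1+4n\ln y)\le\epsilon .$$

**Deciding the system.** There are $O(k^2)$ outer unknowns, and all degrees are $O(k)$. We suppress factors that are a fixed polynomial in the bit length of the coefficients.

If $b\le k$, there are no inner unknowns and there are $\mathrm{poly}(k)(1+|G|)$ inequalities. Theorem 11(1) decides feasibility in time $(k(1+|G|))^{O(k^2)}$.

If $b>k$, each of the at most $kb$ vectors $c_{j,a}$ has at most $k$ entries. It occurs in $O(k)$ inequalities of degree at most 3, and none of these contains another inner vector. We eliminate each $c_{j,a}$ separately by Theorem 11(2). This leaves a formula in the outer unknowns with $2^{\mathrm{poly}(k)}b(1+|G|)$ polynomials of degree $2^{\mathrm{poly}(k)}$. Theorem 11(1) decides it in time $2^{\mathrm{poly}(k)}(b(1+|G|))^{O(k^2)}$.

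**Finding a rational solution.** On the box (S1), every polynomial in (S2)–(S4) has Lipschitz constant $\theta^{-O(k)}$. Bisect the range of each outer unknown $O(k\log(1/\theta))$ times, always keeping a half on which $\mathcal S(\xi)$ is feasible. A corner of the final box then extends to a real solution of $\mathcal S(3\xi/2)$. Fix the outer unknowns at that corner, and bisect in the same way for each $c_{j,a}$ separately. This gives a rational solution of $\mathcal S(2\xi)$.

**Total time.** The sample size is $(knb/\epsilon)^{O(k)}\log(1/\delta)$ in sparse mode and $(knb)^{O(k)}\epsilon^{-O(1)}\log(1/\delta)$ in full mode. There are $(nb)^{O(k)}$ choices of $S$. There are $b^{O(k^2)}$ choices of the sets $B_j$, or just one if $b\le k$. Computing the guards by exhaustive search, writing down the system, and carrying out Steps 4–7 take $(knb)^{O(k)}$ arithmetic operations per guess.

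Sparse mode has $|G|\le2k^2$ and gives the first term of the minimum in Theorems 1 and 2. Full mode has $|G|\le n$ and gives the second. We run the mode whose bound is smaller. ∎

## E Proofs of the lemmas in Section 4

**E.1 Proof of Lemma 5.** Let $B(X)=\prod_{i=1}^k(X-z_i)$ and $A(X)=\prod_{p=1}^r(X-z_p)$. The moments of $(w,x)$ are the coefficients in the expansion of $\sum_iw_i/(X-x_i)$ at infinity. So their derivatives $\dot\mu_h$ at $P$ in a direction $(\dot w,\dot x)$ satisfy
$$\sum_{h\ge0}\dot\mu_hX^{-h-1}=\sum_i\left(\frac{\dot w_i}{X-z_i}+\frac{\dot x_i}{k(X-z_i)^2}\right)=\frac{f(X)}{kB(X)^2}$$
for a polynomial $f$.

By partial fractions, this is a linear bijection between directions and polynomials $f$ of degree less than $2k$. Under it, $\dot x_i=f(z_i)/B'(z_i)^2$. Moreover, $\dot\mu_0=\dots=\dot\mu_h=0$ if and only if $\deg f\le2k-2-h$.

Taking $h=2k-1$ proves invertibility, and the same argument applies at the limit of $P$. Taking $h=s$ shows that the kernel in the lemma corresponds to $\deg f<r$. These polynomials are exactly
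$$f(X)=A(X)\sum_{p=1}^r\frac{u_p}{X-z_p},\qquad u\in\mathbf R^r,$$
and this defines $\Delta(u)$. Since $z_{r+q}-z_p=m_{pq}/(4kM)$, the stated formulas hold with
$$\kappa_p=\frac{A'(z_p)}{B'(z_p)^2},\qquad\kappa_{r+q}=\frac{4kA(z_{r+q})}{B'(z_{r+q})^2}.$$
The size bounds hold because the $z_i$ have distinct limits. ∎

**E.2 Proof of Lemma 6.** Let $u$ be a solution, and put $P'=P+N^{-5}\Delta(u)$. The atoms of $P'$ are centers, and $\|P'-P\|=O(N^{-4})$. By Taylor's theorem, $\mathcal M_h(P')=\mu_h+O(N^{-8})$ for $h\le s$.

Modify the vector $\mathcal M(P')$ by replacing its entries of orders $h\le s$ with $\mu_h$, and rounding the next $2t$ entries to multiples of $N^{-8}$. These entries exist because $s+2t\le2k-1$. The vector moves by $O(N^{-8})$.

By Lemma 5 and the inverse function theorem, $\mathcal M$ maps a fixed neighborhood of the limit of $P$ onto an open ball, with a Lipschitz inverse. So the modified vector equals $\mathcal M(w,x)$ for some $(w,x)$ within $O(N^{-8})$ of $P'$. The weights $w_i$ are positive and sum to $\mu_0=1$. The atoms $x_i$ are within $N^{-7}$ of centers, so they lie in $\mathcal A$. ∎

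**E.3 Proof of Lemma 7.** Let $\delta_0,\delta_1$ be the point masses on $\{0,1\}$. Under $\mathbf P_x$, each coordinate $j$ that is not a main coordinate has law $\delta_0+g_j(x)(\delta_1-\delta_0)$. Here $g_j$ is a known polynomial of degree at most 2, with $0\le g_j\le4\eta$ on $\mathcal A$.

Expand the product over these coordinates, and keep the terms with at most $t$ factors $g_j(x)(\delta_1-\delta_0)$. The discarded terms have total $\ell_1$ norm at most
$$\sum_{h>t}(8n\eta)^h=O(N^{-2t-2}).$$

The retained part is supported on a known set of at most $2^s(n+1)^t$ strings. Its value on each string is an explicit polynomial in $x$ of degree at most $s+2t$. Its integral against $\nu$ can therefore be tabulated from the given moments. Take the positive part of this table, normalize it, and round it to a dyadic distribution with $\ell_1$ error at most $N^{-t}/2$. The result is within $N^{-t}$ of $\mathbf Z_\nu$. It can be built and sampled in time $N^{C_0t}$.

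The table has total mass $\mu_0=1$ whatever values are supplied for the higher moments. So the sampler is also defined, with the same time bound, on the incorrect choices tried in the proof of Theorem 3. ∎

**E.4 Proof of Lemma 8.** The components of $\mathbf Z'$ are arbitrary product distributions, so we must first force them to lie near the curve $x\mapsto\mathbf P_x$.

Let $w^1,\dots,w^k$ be the weights of $\mathbf Z'$. Equip $\mathbf R^k$ with the form $\langle y,y'\rangle=\sum_iw^iy^iy'^i$ and the associated seminorm $\|\cdot\|$. For a function $\Phi$ on $\{0,1\}^n$, let $\bar\Phi\in\mathbf R^k$ list its means under the components of $\mathbf Z'$. Call $\Phi$ *null* if it has mean zero under every $\mathbf P_x$. All functions below are bounded by $O(\eta^{-2})=O(N^8)$. Put $\gamma=N^{-20}$.

We use two facts about such functions.

**(a)** If $\Phi$ is null, and $\Phi$ and $\Phi'$ depend on disjoint sets of coordinates, then $|\langle\bar\Phi,\bar\Phi'\rangle|=O(N^{-44})$. Indeed, this inner product equals $\mathbf E_{\mathbf Z'}[\Phi\Phi']$, while $\mathbf E_{\mathbf Z_\nu}[\Phi\Phi']=0$.

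**(b)** Among any $k+1$ null functions on pairwise disjoint sets of coordinates, one has $\|\bar\Phi\|\le\gamma$. Otherwise, by (a), their Gram matrix would be strictly diagonally dominant and hence invertible. But its rank is at most $k$.

*Step 1: a common parameter.* Let $X_1,\dots,X_s$ be the main coordinates, and put $a_j=\bar X_j\in[0,1]^k$. Let $Y_1,\dots,Y_{4k+2}$ be the linear coordinates divided by $\eta$.

Each difference $Y_l-Y_{l'}$ is null. By (b), a maximal family of disjoint pairs with $\|\bar Y_l-\bar Y_{l'}\|>\gamma$ has at most $k$ pairs. Remove them and renumber, so that $\bar Y_1,\dots,\bar Y_{2k+2}$ are pairwise within $\gamma$.

Now apply (b) to $X_l-Y_l$ for $l\le k+1$. It shows that one of the vectors $a_l$, which we call $y$, satisfies
$$\|\bar Y_l-y\|\le2\gamma\qquad\text{for all }l\le2k+2. \tag{2}$$

*Step 2: the gaps are avoided.* We claim that if $w^i\ge N^{-2}$, then $y^i$ is within $N^{-7}$ of $\mathcal A$. Suppose not. Since $y^i\in[0,1]$, it lies in a gap $(\alpha,\beta)$, at distance more than $N^{-7}$ from both ends.

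Let $W_1,\dots,W_{k+1}$ be the coordinates of this gap divided by $\eta$. The functions
$$\Phi_l=W_l-(Y_{2l-1}-\alpha)(Y_{2l}-\beta)\qquad(l\le k+1)$$
are null and depend on disjoint sets of coordinates. By (2), $|\bar Y_l^i-y^i|\le2N\gamma$ for all $l\le2k+2$. Also $\bar W_l^i\ge0$, because the components of $\mathbf Z'$ are probability distributions. Hence $\bar\Phi_l^i\ge N^{-14}/4$. This gives $\|\bar\Phi_l\|\ge N^{-15}/4>\gamma$ for every $l$, contradicting (b).

*Step 3: orthogonality.* Put $e_j=a_j-y$. For $T\subseteq[s]$, let $a_T$ be the entrywise product of the $a_l$ with $l\in T$. Then
$$\begin{aligned}
\langle a_T,\mathbf 1\rangle&=\mu_{|T|}+O(\gamma),\\
\langle e_j,a_T\rangle&=O(\gamma)\qquad(j\notin T),\\
\langle e_j,e_{j'}\rangle&=O(\gamma)\qquad(j\ne j').
\end{aligned}\tag{3}$$
The first relation holds because $\nu$ is admissible. For the other two, apply (a) to the pairs $(X_j-Y_1,\ \prod_{l\in T}X_l)$ and $(X_j-Y_1,\ X_{j'}-Y_2)$. Then use (2) and the Cauchy–Schwarz inequality.

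*Step 4: one component near each base point.* We claim that, after reordering the components,
$$w^i=1/k+o(1),\qquad a_j^i=z_i+o(1)\qquad\text{for all }i,j. \tag{4}$$
Here $o(1)$ tends to 0 as $v\to\infty$, uniformly in $\varphi$, $\nu$ and $\mathbf Z'$.

The tuple $(w,y,a_1,\dots,a_s)$ lies in a fixed compact set. So it suffices to check the claim for the limit of any convergent sequence of such tuples with $v\to\infty$. Let $\nu^*$ be the uniform measure on the $k$ limiting base points. In the limit, the relations (3) hold exactly, with the moments of $\nu^*$. By Step 2, the measure $\nu'$ that puts mass $w^i$ at $y^i$ is supported on the limiting base points.

Let $d$ be the number of atoms of $\nu'$, and let $g$ be the number of indices $j$ with $\|e_j\|=0$. Taking $T$ among these indices shows that $\nu'$ and $\nu^*$ have the same moments up to order $g$.

The other $s-g$ vectors $e_j$ have positive norm and are pairwise orthogonal. They are also orthogonal to the entrywise powers of $y$ of orders $0,\dots,g$. On the support of $w$, those powers span a space of dimension $\min\{d,g+1\}$. Therefore
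$$s-g+\min\{d,g+1\}\le k .$$
Since $s>k$, the minimum must be $d$. Thus
$$g\ge s-k+d\ge k/2+d. \tag{5}$$

Suppose that $g<k-1$. Then (5) gives $d<k/2$, and hence $g>2d$. Consider the square of the monic polynomial whose roots are the atoms of $\nu'$. It has degree $2d<g$, integral zero under $\nu'$, and positive integral under $\nu^*$. This contradicts the equality of moments.

So $g\ge k-1$. Two measures on the same $k$ points with equal moments up to order $k-1$ coincide, and therefore $\nu'=\nu^*$. Now $d=k$, and (5) gives $g=s$. This proves (4).

*Step 5: a quantitative bound.* Fix $j$, and choose sets $T_0,\dots,T_{k-1}\subseteq[s]\setminus\{j\}$ with $|T_h|=h$. By (4), the matrix $(w^ia^i_{T_h})_{h,i}$ tends to $1/k$ times an invertible Vandermonde matrix. The second relation in (3) therefore gives $\|e_j\|_\infty=O(\gamma)$.

Put $x=a_1$. Then $y$ and all the $a_j$ equal $x+O(\gamma)$ entrywise. The first relation in (3) becomes
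$$\mathcal M_h(w,x)=\mu_h+O(\gamma)\qquad(h\le s). \tag{6}$$
By Step 2 and (4), each $x_i$ is within $3N^{-7}$ of a center belonging to $z_i$. Centers are $\Omega(N^{-6})$ apart, so this is the nearest center. Let $u_p\in U_p$ and $\lambda_q^*\in V_q$ be the list elements corresponding to these centers.

*Step 6: decoding.* We have $x-z=O(N^{-4})$. The equations (6) for $h<k$ form a Vandermonde system for $w$, so $w^i=1/k+O(N^{-4})$ as well. By Taylor's theorem and (6), the derivatives of $\mathcal M_0,\dots,\mathcal M_s$ at $P$ send $(w,x)-P$ to numbers of size $O(N^{-8})$.

The derivative of $\mathcal M$ at $P$ has an inverse of norm $O(1)$. So Lemma 5 provides $u'\in\mathbf R^r$ with
$$(w,x)-P=N^{-5}\Delta(u')+O(N^{-8}).$$
Comparing this with the positions of the centers gives
$$|u_p-u_p'|=O(N^{-2}),\qquad|\lambda_q^*-\lambda_q(u')|=O(N^{-2}).$$
Hence $|\lambda_q^*-\lambda_q(u)|=O(N^{-2})$. Both numbers are multiples of $1/D_q$, and $1/D_q\ge1/N$, so they are equal. Thus $\lambda_q(u)\in V_q$ for every $q$, and $u$ is a solution. ∎
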